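# Bayesian Spectral Analysis of Nearly Singular Time Series: A Sharp Consistency Threshold for the Matrix Gamma Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Whittle posterior under the Bernstein-Hpd-Gamma prior is known to be consistent when the eigenvalues of the spectral density matrix are bounded away from zero. We determine how far this bound can be lowered. We consider Gaussian linear processes with a second-moment summability condition on the filter, and the standard degree prior $p(k)\propto\exp(-c_0k\log k)$. Consistency holds if the smallest eigenvalue is of larger order than $(\log n)/n$, and it can fail at every smaller order. We describe the failure for spectra of corank one whose null direction turns with nonzero speed. If the prior is restricted to a sufficiently large Lipschitz ball, the posterior converges to an explicit wrong limit, which for bivariate series is exactly half of the true spectrum. If only the largest eigenvalue is restricted, the posterior has no limit in $\mathbb L^1$. The proofs use a sharp inequality for the integrated logarithmic risk of an estimator of a normal mean.

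**MSC:** Primary 62G20, 62M15; secondary 60G57.

**Keywords:** Bayesian nonparametrics, posterior inconsistency, singular spectral density, superefficiency.

## 1 Introduction

Random Bernstein polynomials (Petrone, 1999) were combined with Whittle's likelihood by Choudhuri et al. (2004), who proved posterior consistency for the spectral density of a univariate Gaussian series. Tang et al. (2023) treated non-Gaussian series. Meier et al. (2020) extended the method to multivariate series, drawing the polynomial coefficients from a Gamma process with Hermitian positive definite (Hpd) values. They proved $\mathbb L^1$-consistency when the prior is restricted to bounded functions, and uniform consistency when it is restricted to a Lipschitz ball (their Theorems 4.5 and 4.6). The prior has since been applied to correlated noise in gravitational wave detectors (Liu et al., 2026).

Neither restriction keeps the eigenvalues away from zero a priori. Both theorems nevertheless assume a fixed positive lower bound on the eigenvalues of the true spectral density. The same assumption underlies the contiguity theorem of Liu et al. (2023) and the Bernstein-von-Mises theorem of Kirch et al. (2024). For multivariate data it is a substantial restriction, since it excludes coherences that approach one. This occurs whenever one channel is nearly a filtered version of the others.

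We show that the assumption can be weakened but not removed. For the prior in Assumption 3.1 and the Gaussian linear processes in Assumption 4.1, the threshold for the smallest eigenvalue is $(\log n)/n$. Above it, both consistency theorems remain true. Below it, both can fail, in different ways.

An example is the series $(e_t,e_{t-1})$ built from standard Gaussian white noise. Under the Lipschitz restriction, the posterior becomes certain that $e_t$ has variance $1/2$. Under the boundedness restriction, posterior draws oscillate ever faster and approach no fixed function.

Inconsistent nonparametric posteriors have a long history (Diaconis and Freedman, 1986), and likelihood methods are known to be fragile for singular distributions (Chae et al., 2023). The mechanism found here comes from the positivity of the matrix coefficients. A Bernstein mixture of degree $k$ averages over frequency bands of width $k^{-1/2}$. If the null direction turns, this averaging creates a spurious eigenvalue of order $1/k$. The likelihood reduces it by shrinking a part of the spectrum that is really present. To our knowledge, neither the threshold nor either form of failure has been established before.

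Section 2 presents the risk inequality that identifies the wrong limit. Section 3 specifies the prior and the likelihood. Section 4 contains the main results, Section 5 works through the example, and Section 6 concludes. All proofs are in the Appendix.

## 2 A Logarithmic Risk Inequality

Let $\phi$ be the standard normal density. For measurable $u\colon\mathbb R\to\mathbb R$, let
$$\mathcal R_u(t)=\int (u(s)-t)^2\phi(s-t)\,ds$$
be the risk of $u$ as an estimator of $t$ from one $N(t,1)$ observation.

By the van Trees inequality (Gill and Levit, 1995), the arithmetic mean of $\mathcal R_u$ over a long interval is at least $1-o(1)$. The risk can still be arbitrarily small at selected points, at a price quantified by Brown and Low (1996). We need to know that even the geometric mean, which rewards such points heavily, cannot be improved.

**Theorem 2.1.**

(a) *If $u(s)-s$ is bounded and compactly supported, then $\int_{\mathbb R}\log\mathcal R_u(t)\,dt\ge0$.*

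(b) *There is an absolute constant $C$ such that, for every measurable $u$ and every $L\ge2$,*
$$\int_{-L}^L\log\mathcal R_u(t)\,dt\ge-C(\log L)^{3/2}.$$

Equality holds in (a) for $u(s)=s$. The proof combines two classical tools: the expression of posterior moments through derivatives of the marginal density (Brown, 1971), and the Darboux transformation of the heat equation (Matveev and Salle, 1991).

## 3 Spectral Density Inference

We write frequencies as $\pi x$ with $x\in[0,1]$. The dimension $d$ is fixed. We use $\|\cdot\|$ for the Frobenius norm, $\preceq$ for the Loewner order and $\lambda_1\le\dots\le\lambda_d$ for eigenvalues. For matrix functions on $[0,1]$, put
$$\|f\|_1=\int_0^1\|f(x)\|\,dx,\qquad \|f\|_\infty=\sup_x\|f(x)\|,\qquad \|f\|_{\rm Lip}=\|f\|_\infty+\pi^{-1}\|f'\|_\infty .$$

Let $b_{i,k}$ be the $\operatorname{Beta}(i,k-i+1)$ density and $I_{i,k}=((i-1)/k,i/k]$. The Bernstein-Hpd-Gamma prior $\Pi$ is given by
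$$f=\sum_{i=1}^k\Phi(I_{i,k})\,b_{i,k},\qquad \Phi=\sum_{(x,U,r)}rU\delta_x,\qquad k\sim p,$$
with $k$ independent of $\Phi$. The second sum runs over a Poisson process with intensity
$$r^{-1}e^{-\beta(x,U)r}g(x,U)\,dr\,dU\,dx .$$
Here $r>0$, and $dU$ is Lebesgue measure on the Hpd matrices of trace one.

**Assumption 3.1.** *The functions $g$ and $\beta$ are bounded and bounded away from zero, and $p(k)\propto\exp(-c_0k\log k)$ for some $c_0>0$.*

This assumption is in force throughout. It covers the hyperparameters chosen by Meier et al. (2020).

Given observations $Z_1,\dots,Z_n\in\mathbb R^d$, let $N=\lceil n/2\rceil-1$, $x_j=2j/n$ and $Y_j=(2\pi n)^{-1/2}\sum_{t=1}^nZ_te^{-\mathrm i\pi tx_j}$. Whittle's likelihood is proportional to $\exp(-N\mathcal L_n(f))$, where
$$\mathcal L_n(f)=\frac1N\sum_{j=1}^N\left\{\log\det f(x_j)+Y_j^*f(x_j)^{-1}Y_j\right\}.$$

The consistency theorems of Meier et al. (2020) restrict the prior to one of the sets
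$$\mathcal C_\tau=\{f\colon 0\prec f(x)\prec\tau I\text{ for all }x\},\qquad \tilde{\mathcal C}_\tau=\{f\colon f(x)\succ0\text{ for all }x,\ \|f\|_{\rm Lip}\le\tau\}.$$
We denote the resulting posteriors by $\Pi_n$ and $\tilde\Pi_n$. In all settings below, they are well defined with probability tending to one. Limits of posterior probabilities are in probability under the true law of the series.

## 4 Asymptotic Properties

To quantify near singularity, we allow the law of the series to depend on $n$.

**Assumption 4.1.** *We have $Z_t=\sum_{h\in\mathbb Z}\Psi_{h,n}e_{t-h}$, where the $e_t$ are iid $N(0,I_q)$ with $q$ fixed. The $\Psi_{h,n}$ are real $d\times q$ matrices with $\sup_n\sum_h(1+h^2)\|\Psi_{h,n}\|<\infty$.*

The true spectral density is then $f_{0,n}=V_nV_n^*$, where $V_n(x)=(2\pi)^{-1/2}\sum_h\Psi_{h,n}e^{-\mathrm i\pi hx}$. Put $b_n=\min_x\lambda_1(f_{0,n}(x))$.

### 4.1 Consistency above the threshold

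**Theorem 4.2.** *Let Assumption 4.1 hold with $nb_n/\log n\to\infty$, and let $\varepsilon>0$.*

(a) *If $\tau>\sup_{n,x}\lambda_d(f_{0,n}(x))$, then $\Pi_n(\|f-f_{0,n}\|_1>\varepsilon)\to0$.*

(b) *If $\tau>\sup_n\|f_{0,n}\|_{\rm Lip}$, then $\tilde\Pi_n(\|f-f_{0,n}\|_\infty>\varepsilon)\to0$.*

The proof works with the likelihood directly and does not use contiguity.

### 4.2 Convergence to a wrong limit

We now consider a fixed series of corank one, observed with little or no noise.

**Assumption 4.3.** *Let $d\ge2$ and*
$$Z_t=\sum_{h\in\mathbb Z}\Psi_he_{t-h}+\sigma_n\tilde e_t,\qquad 0\le\sigma_n^2=o\Big(\frac{\log n}{n}\Big).$$
*Here $(e_t)$ and $(\tilde e_t)$ are independent standard Gaussian white noises in $\mathbb R^{d-1}$ and $\mathbb R^d$, and the real matrices $\Psi_h$ satisfy $\sum_h(1+h^2)\|\Psi_h\|<\infty$. For every $x\in[0,1]$:*

(a) *the matrix $V(x)=(2\pi)^{-1/2}\sum_h\Psi_he^{-\mathrm i\pi hx}$ has rank $d-1$;*

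(b) *$\gamma(x):=V'(x)^*\eta(x)\ne0$, where $\eta(x)$ is a unit vector with $V(x)^*\eta(x)=0$.*

This is a special case of Assumption 4.1, with $f_{0,n}=f_0+\sigma_n^2I/(2\pi)$ and $f_0=VV^*$. We take $\eta$ to be twice continuously differentiable. Since $\gamma=-V^*\eta'$, part (b) says that the null direction of $f_0$ turns with nonzero speed.

With $\hat\gamma=\gamma/|\gamma|$, define
$$D=I_{d-1}-\tfrac12\hat\gamma\hat\gamma^*,\qquad f_*=VDV^*=f_0-\frac{f_0\eta'\eta'^*f_0}{2\,\eta'^*f_0\eta'} .$$

**Theorem 4.4.** *Let Assumption 4.3 hold and let $\tau>\|f_*\|_{\rm Lip}$. Then, for every $\varepsilon>0$,*
$$\tilde\Pi_n(\|f-f_*\|_\infty>\varepsilon)\to0 .$$
*For $d=2$ the limit is $f_*=f_0/2$.*

The limit does not depend on $\tau$, $c_0$, $g$ or $\beta$. In particular, the error persists however large $\tau$ is chosen.

### 4.3 Absence of a limit

Without the Lipschitz restriction, the likelihood prefers rapidly oscillating functions even to $f_*$. Let $\operatorname{TV}$ denote total variation on $[0,1]$.

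**Theorem 4.5.** *Let Assumption 4.3 hold and let $\tau>\max_x\lambda_d(f_0(x))$. Then there is an $\varepsilon>0$ such that*
$$\Pi_n\Big(\|f-\bar f\|_1<\varepsilon\text{ for some }\bar f\text{ with }\operatorname{TV}(\bar f)\le\varepsilon\sqrt{n/\log n}\Big)\to0 .$$
*In particular, $\Pi_n(\|f-\bar f\|_1<\varepsilon/2)\to0$ for every fixed integrable matrix function $\bar f$, including $f_0$ and $f_*$.*

Under Assumption 4.3 we have $b_n=\sigma_n^2/(2\pi)$, and $f_{0,n}\to f_0\neq f_*$ uniformly. Section 5 gives an admissible filter in every dimension $d\ge2$. Hence the order in Theorem 4.2 cannot be lowered.

**Corollary 4.6.** *Let $d\ge2$ and let $0\le b_n=o((\log n)/n)$ be any sequence. There is a series satisfying Assumption 4.1 with $\lambda_1(f_{0,n})\equiv b_n$ for which both conclusions of Theorem 4.2 fail for every sufficiently large $\tau$.*

## 5 Illustration

Let $Z_t=(e_t,e_{t-1})^T$ with iid standard normal $e_t$. Then
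$$f_0(x)=\frac1{2\pi}\begin{pmatrix}1&e^{\mathrm i\pi x}\\e^{-\mathrm i\pi x}&1\end{pmatrix},\qquad \eta(x)=\frac1{\sqrt2}\begin{pmatrix}1\\-e^{-\mathrm i\pi x}\end{pmatrix},\qquad|\gamma|^2=\frac\pi4 .$$
Assumption 4.3 holds with $\sigma_n=0$, and $\|f_0\|_{\rm Lip}<1$. Appending independent white noise components gives an example in any higher dimension.

Take $\tau\ge1$ and consider the variance $2\pi\int_0^1f_{11}$ of the first component, under the Lipschitz restriction. If this component is analyzed alone, the posterior of its variance converges to $1$, by Theorem 4.2. If its lagged copy is included, the posterior converges to $1/2$, by Theorem 4.4.

A heuristic calculation explains the constants. Let $f$ be $\lambda$ times the Bernstein polynomial of $f_0$ of degree $k$. Its eigenvalues have orders $\lambda$ and $\lambda/k$, while the data have almost no component in the second eigendirection. Hence
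$$\mathcal L_n(f)\approx2\log\lambda+1/\lambda-\log k+\text{const},$$
which is smallest at $\lambda=1/2$. Balancing the gain $N\log k$ against the prior cost $c_0k\log k$ gives $k\asymp n/\log n$. Noise of variance $o(1/k)$ leaves the calculation unchanged.

Among Lipschitz functions, Theorem 2.1 shows that no arrangement of the coefficients does asymptotically better. The directions of the coefficients play the role of an estimator of frequency. The spurious power $\eta^*f\eta$ plays the role of its risk, and the likelihood charges the logarithm of that risk.

## 6 Conclusion

Under Assumptions 3.1 and 4.1, the eigenvalue bound in the consistency theorems may decrease at any rate slower than $(\log n)/n$, and in general at no faster rate.

Theorem 4.2 also gives a remedy, in the spirit of the data perturbation of Chae et al. (2023). Add independent Gaussian white noise whose variance tends to zero more slowly than $(\log n)/n$. For $\tau$ as in that theorem, this restores consistency for every series satisfying Assumption 4.1, whatever its rank.

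We have not treated the critical order $b_n\asymp(\log n)/n$, or the behavior at higher corank. The results concern the exact posterior. They do not cover implementations that cap the degree, truncate the Gamma process or dilate the basis.

## Appendix A: Proofs

The constants $c,C>0$ may change from line to line and do not depend on $n$, $k$ or $f$. Inequalities are asserted for large $n$. We write $\operatorname{avg}_J$ for the average over $J$.

### A.1 Proofs of Section 2

*Proof of Theorem 2.1.* (a) Put $y(s)=u(s)-s$. Then
$$\mathcal R_u(t)-1=\int\{y(s)^2+2y(s)(s-t)\}\phi(s-t)\,ds$$
is a Schwartz function, and $\mathcal R_u>0$. Thus $\lambda=1/\mathcal R_u$ is bounded away from zero and $\lambda-1$ is Schwartz.

For $0<v\le1$, let $\phi_v$ be the $N(0,v)$ density, let $\lambda_v=\phi_v*\lambda$, and put
$$B_v(s)=\frac1v\min_{a\in\mathbb R}\int(a-t)^2\lambda(t)\phi_v(s-t)\,dt=\lambda_v(s)+v\Big(\lambda_v''-\frac{\lambda_v'^2}{\lambda_v}\Big)(s).$$
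The first expression gives $B_v\ge\inf\lambda>0$. The second extends to $B_0=\lambda$ and shows that $B_v-1$ is Schwartz, uniformly in $v\in[0,1]$.

Let $M=s\lambda_v+v\lambda_v'$ and $w=\lambda_v'/\lambda_v$. Then
$$B=M'-wM,\qquad \partial_vM=\tfrac12M'',\qquad \partial_vw=\tfrac12w''+ww'.$$
Substitution gives $\partial_vB=\frac12B''+w'B$. Since $\int w'=0$, integration by parts yields
$$\frac d{dv}\int\log B_v=\frac12\int\Big(\frac{B_v'}{B_v}\Big)^2\ge0 .$$
Therefore
$$\int(B_1-1)\ge\int\log B_1\ge\int\log\lambda=-\int\log\mathcal R_u .$$

On the other hand, the definition of $B_1$ as a minimum gives
$$0=\int(\lambda\mathcal R_u-1)=\iint\{\lambda(t)(u(s)-t)^2-(s-t)^2\}\phi(s-t)\,dt\,ds\ge\int(B_1-1).$$
Fubini's theorem applies because the term in braces equals $(\lambda(t)-1)(s-t)^2+\lambda(t)\{y(s)^2+2y(s)(s-t)\}$. This proves (a).

(b) Clipping $u$ to $[-L,L]$ does not increase its risk on $[-L,L]$, so assume $|u|\le L$. Let $l=4\sqrt{\log L}$. Define $\tilde u(s)=u(s)$ for $|s|\le L+l$ and $\tilde u(s)=s$ otherwise.

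On $[-L,L]$ we have $\mathcal R_{\tilde u}\le\mathcal R_u+\delta^2$, where $\delta^2=\int_{|z|>l}z^2\phi(z)\,dz\le CL^{-4}$. On a unit interval $J$, Jensen's inequality gives $\mathcal R_u(t)\ge\phi(1)(t-\operatorname{avg}_Ju)^2$. Hence $\int_J\log(1+\delta^2/\mathcal R_u)\le C\delta$, and
$$\int_{-L}^L\log\mathcal R_{\tilde u}\le\int_{-L}^L\log\mathcal R_u+C .$$

For $|t|>L$, Minkowski's inequality gives
$$\mathcal R_{\tilde u}(t)^{1/2}\le1+(2L+l)\exp\{-(|t|-L-l)_+^2/4\}.$$
Splitting at $|t|=L+2l$, we obtain $\int_{|t|>L}\log\mathcal R_{\tilde u}\le Cl\log L$. Now apply (a) to $\tilde u$. ∎

### A.2 Proofs of Section 4.1

Let $\mathcal B_k(\tau)$ be the set of $f=\sum_iW_ib_{i,k}$ with $W_i\succeq0$ and $0\prec f\preceq\tau I$. These sets increase with $k$, by degree elevation. We abbreviate $b_i=b_{i,k}$ and put
$$\mathfrak c(f,\bar f)=\log\det f+\operatorname{tr}(f^{-1}\bar f).$$

For $x,z\in(0,1)$, let $\chi=(z-x)^2/(x(1-x))$ and $y=z^2/(x(1+\chi))$. Then $1-y=(1-z)^2/((1-x)(1+\chi))$, and hence
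$$b_i(z)^2=(1+\chi)^{k-1}b_i(x)b_i(y).\tag{A.1}$$
By the Cauchy-Schwarz inequality, every $f\in\mathcal B_k(\tau)$ and every unit vector $a$ satisfy
$$(a^*f(z)a)^2\le\tau e^{k\chi}\,a^*f(x)a.\tag{A.2}$$

#### Reduction of the likelihood

Lemmas A.1 and A.2 hold under the hypotheses of Theorem 4.2, and also under Assumption 4.3.

Split $\{1,\dots,N\}$ into groups $J$ of consecutive indices, with sizes between $n^{1/4}$ and $3n^{1/4}$. Let $I_J=\bigcup_{j\in J}((j-1)/N,j/N]$, which contains $x_j$ for $j\in J$. Let $I_n$ be the union of those $I_J$ that lie in $[\log^{-2}n,1-\log^{-2}n]$.

The vectors $\xi_j=n^{-1/2}\sum_{t=1}^ne_te^{-\mathrm i\pi tx_j}$, with $e_t$ as in Assumption 4.1, are iid standard complex normal. Put $\rho_n=n^{-1/2}(\log n)^{1/4}$.

**Lemma A.1.** *With probability tending to one, $\max_j|Y_j-V_n(x_j)\xi_j|\le\rho_n$ and, uniformly over the groups $J$,*
$$\operatorname{avg}_{j\in J}Y_jY_j^*\succeq(1-o(1))\operatorname{avg}_{I_J}f_{0,n}\succeq cn^{-3/2}I .$$

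*Proof.* Let $S_h=\{1-h,\dots,0\}$ for $h>0$ and $S_h=\{1,\dots,-h\}$ for $h<0$. Since $e^{\mathrm i\pi nx_j}=1$, we have $Y_j=V_n(x_j)\xi_j+R(x_j)$, where
$$R(x)=(2\pi n)^{-1/2}\sum_{h\ne0}\operatorname{sgn}(h)\Psi_{h,n}\sum_{s\in S_h}(e_s-e_{s+n})e^{-\mathrm i\pi(s+h)x}.$$
Here $|s+h|\le|h|$, so $\mathbb E(\|R\|_\infty+\|R'\|_\infty)\le Cn^{-1/2}$. By Markov's inequality, both norms are at most $\rho_n$ with probability tending to one.

Let $I_J$ have midpoint $z$ and length $l\asymp n^{-3/4}$. Stack $\xi_j$, $\sqrt{12}\,l^{-1}(x_j-z)\xi_j$ and the scalar $1$ into a vector $\zeta_j$. Bernstein's inequality and a union bound give $\max_J\|\operatorname{avg}_J\zeta_j\zeta_j^*-I\|\le n^{-1/10}$ with probability tending to one. By Taylor's formula,
$$Y_j=\big(V_n(z),\ lV_n'(z)/\sqrt{12},\ R(z)\big)\zeta_j+O(l^2|\xi_j|+l\rho_n).$$

For a unit vector $a$, put $s(a)^2=|V_n(z)^*a|^2+l^2|V_n'(z)^*a|^2/12$. Then
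$$\big(\operatorname{avg}_J|a^*Y_j|^2\big)^{1/2}\ge(1-o(1))s(a)-o(l),\qquad\big(\operatorname{avg}_{I_J}a^*f_{0,n}a\big)^{1/2}=s(a)+O(l^2).$$
It remains to see that $s(a)\ge cl$. In Theorem 4.2 this follows from $b_n\ge l^2$. Under Assumption 4.3 it holds because $(V,V')$ has rank $d$ everywhere. ∎

**Lemma A.2.** *On the event of Lemma A.1, the following hold.*

(a) *For all $k$ and $f\in\mathcal B_k(\tau)$, we have $N\mathcal L_n(f)\ge-Cn\log n-k$. Consequently,*
$$\sum_{k>n\log n}p(k)\sup_{f\in\mathcal B_k(\tau)}e^{-N\mathcal L_n(f)}\le e^{-n\log n}.$$

(b) *There is a deterministic sequence $\theta_n\to1$ such that, uniformly in $k\le n\log n$ and $f\in\mathcal B_k(\tau)$,*
$$\mathcal L_n(f)\ge\min\Big\{n,\ \int_{I_n}\mathfrak c(f/\theta_n,f_{0,n})-o(1)\Big\}.$$

*Proof.* Let $S=1+\sum_jY_j^*f(x_j)^{-1}Y_j$, so that $Y_jY_j^*\preceq Sf(x_j)$. By Lemma A.1, for each unit vector $a$, every group contains an index $j$ with $a^*f(x_j)a\ge n^{-2}/S$. Then (A.2) gives
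$$\log\lambda_1(f(x))\ge-2\log S-5\log n-\frac{Ckn^{-3/2}}{x(1-x)},\qquad0<x<1.\tag{A.3}$$
We have $\sum_j1/(x_j(1-x_j))\le Cn\log n$ and $S/2-2dN\log S\ge-Cn\log n$. Hence
$$N\mathcal L_n(f)\ge S/2-Cn\log n-k,$$
which proves (a).

For (b), assume $\mathcal L_n(f)\le n$. The last display gives $S\le Cn^2$. By (A.3), the $O(n/\log^2n)$ frequencies outside $I_n$ contribute at least $-o(1)$ to $\mathcal L_n(f)$. Also by (A.3), $\lambda_1(f)\ge n^{-C}$ on $I_n$.

For a unit vector $a$, let $\varphi=a^*fa=\sum_iw_ib_i$. Then $w_i\ge0$ and $\sum_iw_i\le\tau$. With $m_i=i-1-(k-1)x$, we have $b_i'(x)=m_ib_i(x)/(x(1-x))$. Hoeffding's inequality gives $b_i(x)\le ke^{-2m_i^2/k}$. Splitting the sum at $|m_i|=\sqrt k\log n$, we obtain
$$\Big|\frac{\varphi'(x)}{\varphi(x)}\Big|\le\frac{2\sqrt k\log n}{x(1-x)}\le\sqrt n\log^4n,\qquad x\in I_n .$$
Thus $f(x)\preceq(1+o(1))f(z)$ whenever $x,z\in I_J\subset I_n$.

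Together with Lemma A.1, this shows that such a group contributes at least
$$\int_{I_J}\{\log\det f+\theta_n\operatorname{tr}(f^{-1}f_{0,n})-o(1)\}$$
to $\mathcal L_n(f)$, for some $\theta_n\to1$. The integrand equals $\mathfrak c(f/\theta_n,f_{0,n})-o(1)$. ∎

#### Prior mass of neighborhoods

For a positive semidefinite matrix function $M$, define
$$\mathbb B_kM(x)=\mathbb E\,M(X)=\frac1k\sum_{i=1}^kM\Big(\frac{i-1}{k-1}\Big)b_i(x),\qquad(k-1)X\sim\operatorname{Bin}(k-1,x).$$
This operator increases neither the supremum norm nor the Lipschitz constant.

The usual prior mass bound $e^{-Ck\log k}$ is too weak at $k\asymp n/\log n$. We improve it by moment matching, following an idea used by Ghosal and van der Vaart (2001) and Rousseau (2010).

**Lemma A.3.** *Fix $K$. For large $k$, uniformly over positive semidefinite $M$ with $\|M\|_\infty\le K$,*
$$\Pi\big(\|f-\mathbb B_kM\|_{\rm Lip}\le k^{-2}\bigm|k\big)\ge\exp(-Ck^{3/4}\log k).$$

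*Proof.* Let $P_m$ be the orthonormal Legendre polynomials on $[0,1]$. By Derriennic (1981), for $m<k$ the polynomial $P_m$ is an eigenfunction of $\varphi\mapsto k^{-1}\sum_i\langle\varphi,b_i\rangle b_i$, with eigenvalue
$$\prod_{l=1}^m\frac{k-l}{k+l}\le e^{-m^2/k}.$$
Hence $\langle b_i,P_m\rangle^2\le ke^{-m^2/k}$. Since $\|P_m\|_{\rm Lip}$ grows polynomially, each $b_i$ is within $k^Ce^{-\sqrt k/2}$, in this norm, of its projection onto the polynomials of degree at most $k^{3/4}$.

By Carathéodory's theorem for cones, there are $W_i\succeq0$, at most $2d^2k^{3/4}$ of them nonzero, such that $\sum_iW_ib_i$ and $\mathbb B_kM$ have the same projection. Their integrals agree, so $\sum_i\operatorname{tr}W_i\le dK$. Therefore $\|\sum_iW_ib_i-\mathbb B_kM\|_{\rm Lip}\le k^{-3}$.

As $\|b_i\|_{\rm Lip}\le2k^2$, it now suffices that $\sum_i\|\Phi(I_{i,k})-W_i\|\le k^{-5}$. With $\delta=k^{-7}$, this holds on the intersection of three independent events:

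1. For each nonzero $W_i$, exactly one Poisson point satisfies $x\in I_{i,k}$ and $\|rU-W_i-3\delta I\|\le\delta$.
2. There is no point with $r>\delta$ outside these sets.
3. The radii $r\le\delta$ sum to at most $k^{-6}$.

On bounded sets of Hpd matrices $rU$, the intensity has a Lebesgue density bounded away from zero. Each set in the first event therefore has intensity at least $ck^{-1}\delta^{d^2}$. The set $\{r>\delta\}$ has intensity at most $C\log k$. The third event has probability at least $1/2$, by Markov's inequality. Multiplying the probabilities proves the claim. ∎

*Proof of Theorem 4.2.* Let $k_n=\lceil(n/(b_n\log n))^{1/2}\rceil$. Then $k_nb_n\to\infty$ and $k_n\log k_n=o(n)$. Also $\|\mathbb B_{k_n}f_{0,n}-f_{0,n}\|_\infty\le C/k_n$, because $f_{0,n}''$ is uniformly bounded.

Every $f$ in the neighborhood of $\mathbb B_{k_n}f_{0,n}$ from Lemma A.3 therefore lies in the relevant restriction set and satisfies
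$$(1-o(1))f_{0,n}\preceq f\preceq(1+o(1))f_{0,n}.$$
The vectors $(f_{0,n}^{-1/2}V_n)(x_j)\xi_j$ are iid standard complex normal, and $\rho_n^2/b_n\to0$. The derivative of $\log\det f_{0,n}$ is $O(1/b_n)=o(n)$. Hence, uniformly on this neighborhood,
$$\mathcal L_n(f)=\bar c_n+o_P(1),\qquad\bar c_n=d+\int_0^1\log\det f_{0,n}\le C .$$
The integral of $e^{-N\mathcal L_n}$ with respect to $\Pi$ over the restriction set is thus at least $\exp(-N\bar c_n-o_P(n))$. By Lemma A.2(a), degrees above $n\log n$ are negligible.

Strong convexity of $-\log\det$ on bounded sets gives
$$\mathfrak c(f/\theta_n,f_{0,n})\ge d+\log\det f_{0,n}+c\|f/\theta_n-f_{0,n}\|^2 .$$
Moreover, $|\log\det f_{0,n}|\le C\log n$, and the complement of $I_n$ has length $O(\log^{-2}n)$. By Lemma A.2(b), for the remaining degrees, $\|f-f_{0,n}\|_1>\varepsilon$ implies $\mathcal L_n(f)\ge\bar c_n+c\varepsilon^2-o(1)$. This proves (a).

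It also proves (b), since $\mathbb L^1$ convergence and uniform convergence are equivalent on Lipschitz balls. ∎

### A.3 Proofs of Sections 4.2 and 4.3

Assumption 4.3 is in force from now on. Put $V^+=(V^*V)^{-1}V^*$ and $\vartheta(x)=2\arcsin\sqrt x$. We compare all likelihoods with the benchmark
$$\ell_k(x)=\log\frac{x(1-x)|\gamma(x)|^2\det(V^*V)(x)}k+d-2\log2,\qquad\bar\ell_k=\int_0^1\ell_k=-\log k+\text{const}.$$
Let $\mathcal E_k(f)=\mathfrak c(f,f_0)-\ell_k$. Since $f_{0,n}\succeq f_0$, Lemma A.2(b) gives
$$\mathcal L_n(f)\ge\min\Big\{n,\ \bar\ell_k+\int_{I_n}\mathcal E_k(f/\theta_n)-o(1)\Big\}\tag{A.4}$$
for $k\le n\log n$ and $f\in\mathcal B_k(\tau)$. Note that $f/\theta_n\in\mathcal B_k(2\tau)$.

#### Lower bounds for the marginal likelihood

Let $m_k$ and $\tilde m_k$ be the integrals of $e^{-N\mathcal L_n}$ with respect to $\Pi(\cdot\mid k)$ over $\mathcal C_\tau$ and $\tilde{\mathcal C}_\tau$. For $K\ge2$, put $\mathcal K_n=[n/(K\log n),Kn/\log n]$.

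**Lemma A.4.** *There is an absolute constant $\Delta>0$ with the following property. For every fixed $K$ and $\delta>0$, with probability tending to one and for all $k\in\mathcal K_n$:*

(a) *$\log\tilde m_k\ge-N(\bar\ell_k+\delta)$, if $\tau>\|f_*\|_{\rm Lip}$;*

(b) *$\log m_k\ge-N(\bar\ell_k-\Delta)$, if $\tau>\max_x\lambda_d(f_0(x))$.*

*Proof.* For fixed $\alpha\in[0,1/4]$ and $\kappa>0$, let
$$f^\circ=\mathbb B_k\Big[V\Big\{D+\frac\alpha2\cos(3\sqrt k\,\vartheta)\,\hat\gamma\hat\gamma^*\Big\}V^*+\frac\kappa kI\Big].$$
Put $T=(V,k^{-1/2}\eta)$ and $G_k=T^{-1}f^\circ T^{-*}$. The block rows of $T^{-1}$ are $V^+$ and $\sqrt k\,\eta^*$. Thus, with $X$ as in the definition of $\mathbb B_k$,
$$T(x)^{-1}V(X)=\begin{pmatrix}I+O(|X-x|)\\ \sqrt k(X-x)\gamma(x)^*+O(\sqrt k|X-x|^2)\end{pmatrix}.$$

All moments of $\sqrt k(X-x)$ are bounded, so $G_k\preceq CI$ on $[0,1]$. The upper left $(d-1)\times(d-1)$ block of $G_k$ is at least $I/4$, and $G_k\succeq\operatorname{diag}(0,\dots,0,\kappa)$. These three bounds imply $G_k\succeq c_\kappa I$ on $[0,1]$.

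For $x\in(0,1)$, the variables $\sqrt k(X-x)/\sqrt{x(1-x)}$ and $\sqrt k(\vartheta(X)-\vartheta(x))$ converge jointly to the same standard normal variable $\zeta$. Hence $G_k(x)-G(x,\sqrt k\vartheta(x))\to0$ locally uniformly in $(0,1)$, for the following matrix $G$. In an orthonormal basis of $\mathbb C^{d-1}$ ending with $\hat\gamma(x)$, and with $s^2=x(1-x)|\gamma(x)|^2$,
$$G(x,t)=I_{d-2}\oplus\Big\{\tfrac12\operatorname{diag}(1,s)H(t)\operatorname{diag}(1,s)+\operatorname{diag}(0,\kappa)\Big\},$$
where
$$H(t)=\mathbb E\Big[(1+\alpha\cos3(t+\zeta))\begin{pmatrix}1&\zeta\\\zeta&\zeta^2\end{pmatrix}\Big]=I+\alpha e^{-9/2}\begin{pmatrix}\cos3t&-3\sin3t\\-3\sin3t&-8\cos3t\end{pmatrix}.$$

Let $\xi_j'\in\mathbb C^{d-1}$ be the part of $\xi_j$ belonging to the filtered noise. By Lemma A.1, $T(x_j)^{-1}Y_j=\binom{\xi_j'}{0}+r_j$. With probability tending to one, uniformly in $k\in\mathcal K_n$,
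$$N^{-1}\sum_j|r_j|^2\le Ck(\rho_n^2+\sigma_n^2)=o(1).$$
Let $\mathfrak h(G)$ be $\log\det G$ plus the trace of the upper left $(d-1)\times(d-1)$ block of $G^{-1}$. Bernstein's inequality and a union bound over $k$ give, uniformly in $k\in\mathcal K_n$,
$$\begin{aligned}\mathcal L_n(f^\circ)&=\int_0^1\log\frac{\det V^*V}k+\frac1N\sum_j\mathfrak h(G_k(x_j))+o_P(1)\\&=\int_0^1\Big\{\log\frac{\det V^*V}k+\operatorname{avg}_t\mathfrak h(G(x,t))\Big\}dx+o_P(1).\end{aligned}$$
Here $t$ is averaged over a period. The second step uses the uniform bounds on $G_k$, together with $k\to\infty$ and $\sqrt k/n\to0$.

As $\kappa\downarrow0$, $\log\det G$ decreases to $\log(s^2/4)+\log\det H$. The trace term is at most $d-2+2(H^{-1})_{11}$. By monotone convergence, for any $\delta'>0$ we can choose $\kappa$ so that
$$\mathcal L_n(f^\circ)\le\bar\ell_k+\Xi(\alpha)+\delta'+o_P(1),\qquad\Xi(\alpha)=\operatorname{avg}_t\{\log\det H+2(H^{-1})_{11}-2\}.$$

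Clearly $\Xi(0)=0$. Write $H=I+S$. The terms linear in $S$ average to zero, so
$$\Xi(\alpha)=\operatorname{avg}_t\big(\tfrac32S_{11}^2+S_{12}^2-\tfrac12S_{22}^2\big)+O(\alpha^3)=-\tfrac{43}4e^{-9}\alpha^2+O(\alpha^3).$$
For (a), take $\alpha=0$ and $\delta'=\delta/2$. For (b), fix $\alpha$ with $\Xi(\alpha)<0$, and take $\Delta=\delta'=-\Xi(\alpha)/3$.

Finally, let $\|f-f^\circ\|_{\rm Lip}\le k^{-2}$. Since $f^\circ\succeq\kappa I/k$, we have $(1-o(1))f^\circ\preceq f\preceq(1+o(1))f^\circ$. The quadratic part of $\mathcal L_n(f^\circ)$ is bounded in probability, so $\mathcal L_n(f)\le\mathcal L_n(f^\circ)+o_P(1)$.

In case (a), $\|f\|_{\rm Lip}\le\|f_*\|_{\rm Lip}+o(1)$. In case (b), $\lambda_d(f)\le\max_x\lambda_d(f_0(x))+o(1)$. Thus $f$ lies in the relevant restriction set. By Lemma A.3, these $f$ have conditional prior mass $e^{-o(n)}$. ∎

#### Upper bounds for the likelihood

Let $\sqrt n\le k\le n\log n$ and fix an integer $L\ge4$. Divide $I_n$ into *cells* whose images under $\vartheta$ have equal length $(1+o(1))k^{-1/2}$, with the number of cells divisible by $2L$. Group them into *windows* of $2L$ consecutive cells. Since $kx(1-x)\to\infty$ on $I_n$, every cell $J$ satisfies $k|J|^2/(x(1-x))\to1$, uniformly for $x\in J$.

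We will use the following Schur complement identities. If $G=\begin{pmatrix}A&v\\v^*&E\end{pmatrix}\succ0$ with $E$ scalar, and $Q$ is the upper left block of $G^{-1}$, then
$$Q^{-1}=A-vv^*/E,\qquad\det G=E/\det Q.\tag{A.5}$$
Applied to $G=(V,\eta)^{-1}f(V,\eta)^{-*}$, they give $Q=V^*f^{-1}V$ and
$$\mathcal E_k(f)=\log\frac{k\,\eta^*f\eta}{x(1-x)|\gamma|^2}+\operatorname{tr}Q-\log\det Q-d+2\log2 .$$
In particular, on a cell $J$,
$$\mathcal E_k(f)\ge\log\big(\eta^*f\eta/|J|^2\big)+\tfrac12\operatorname{tr}Q-C.\tag{A.6}$$

**Lemma A.5.** *There is a constant $C_1$, independent of $L$, such that for every cell $J$ and every $f\in\mathcal B_k(2\tau)$,*
$$\operatorname{avg}_J\mathcal E_k(f)\ge\tfrac14\operatorname{avg}_J\operatorname{tr}Q-C_1 .$$

*Proof.* Write $J=[x_-,x_+]$, and let $\Lambda=\min_J\operatorname{tr}Q$ be attained at $z$. Then $f(z)\succeq f_0(z)/\Lambda$. Put
$$H=\sum_iW_i\min\{b_i(x_-),b_i(x_+)\}.$$
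Each $b_i$ is unimodal, so $H\preceq f$ on $J$.

By (A.1), there are points $y_\pm$, independent of $i$, with
$$b_i(z)^2\le e^2\min\{b_i(x_-),b_i(x_+)\}\,\{b_i(y_-)+b_i(y_+)\}.$$
Hence $(a^*f(z)a)^2\le C\,a^*Ha$ for unit vectors $a$. Taking $a$ in the $(d-1)$-dimensional range of $f_0(z)$ gives $\lambda_2(H)\ge c\Lambda^{-2}$. If $w$ is a unit eigenvector for $\lambda_1(H)$, it follows that
$$\eta^*f\eta\ge c\Lambda^{-2}\|\eta\eta^*-ww^*\|^2\quad\text{on }J .$$

The curve $\eta\eta^*$ has nonvanishing derivative, because $V^*(\eta\eta^*)'\eta=-\gamma$. Let $x_*$ minimize $\|\eta\eta^*-ww^*\|$ on $J$. Since $|J|\to0$, the triangle inequality gives $\|\eta(x)\eta(x)^*-ww^*\|\ge c|x-x_*|$ on $J$. Therefore
$$\operatorname{avg}_J\log(\eta^*f\eta/|J|^2)\ge-2\log\Lambda-C .$$
The claim follows from (A.6) and $\Lambda/4-2\log\Lambda\ge-C$. ∎

On windows where $f$ is nearly constant, Theorem 2.1 gives the sharp bound.

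**Lemma A.6.** *There are numbers $\delta_L\to0$ and, for each $\varepsilon>0$, a number $\nu(\varepsilon)>0$ independent of $L$, with the following property. Fix $L$. Along any sequence of sample sizes tending to infinity, take $k\in[\sqrt n,n\log n]$, $f\in\mathcal B_k(2\tau)$ and windows $J$ with midpoints $z\to z_\infty\in[0,1]$. If $\operatorname{avg}_J\|f-\Gamma\|\to0$ for a fixed matrix $\Gamma$, then*
$$\liminf\operatorname{avg}_J\mathcal E_k(f)\ge-\delta_L+\nu(\varepsilon)\,\mathbb 1\{\|\Gamma-f_*(z_\infty)\|\ge\varepsilon\}.$$

*Proof.* Passing to a subsequence, we may assume that the averages converge to a finite limit.

*Step 1: a Gaussian limit.* Put
$$h=\sqrt{z(1-z)/k},\qquad T=(V(z),h\eta(z)),\qquad F_n(t)=T^{-1}f(z+ht)T^{-*}.$$
In the variable $t$, the cells of $J$ converge to the intervals $[l,l+1]$ for $-L\le l<L$.

By Lemma A.5 and (A.6), the averages of $\operatorname{tr}Q$ and of $\log(\eta^*f\eta/h^2)$ over each cell are bounded above. Each of the two outermost cells therefore contains a point $x$ with $\eta(x)^*f(x)\eta(x)=O(h^2)$. Since $\eta(x)-\eta(z)=O(h)$ and $f$ is bounded, $F_n$ is bounded at these two points.

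The binomial form of $b_i$ gives
$$b_i(z+ht)=b_i(z)\exp\{s_i\mathfrak a_n(t)-\mathfrak b_n(t)\},\qquad s_i=\frac{i-1-(k-1)z}{kh}.$$
Here $\mathfrak a_n(t)=kh\{\operatorname{logit}(z+ht)-\operatorname{logit}z\}$, and $\mathfrak b_n(t)=(k-1)\operatorname{KL}(z,z+ht)$, with $\operatorname{KL}$ the Bernoulli Kullback-Leibler divergence. Since $h/(z(1-z))\to0$, we have $\mathfrak a_n(t)\to t$ and $\mathfrak b_n(t)\to t^2/2$ locally uniformly.

Thus $F_n(t)=e^{-\mathfrak b_n(t)}\int e^{s\mathfrak a_n(t)}\mu_n(ds)$ for positive semidefinite matrix measures $\mu_n$. The bounds at the two outer points give
$$\int e^{(L-3/2)|s|}\operatorname{tr}\mu_n(ds)=O(1).$$
Along a further subsequence, $\mu_n$ converges weakly to a measure, which we write as $\phi(s)W(ds)$. Then
$$F_n(t)\to F(t)=\int\phi(s-t)\,W(ds)\quad\text{uniformly for }|t|\le L-7/4 .$$

Write $\gamma$ and $D$ for their values at $z_\infty$. Then $T^{-1}V(z+ht)\to U_t=\binom{I}{t\gamma^*}$. The kernel of $F(t)$ does not depend on $t$. Suppose it contained a vector $a\ne0$. Since $U_t^*a$ vanishes for at most one $t$,
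$$\operatorname{tr}Q(z+ht)\ge\frac{|(T^{-1}V(z+ht))^*a|^2}{a^*F_n(t)a}\to\infty$$
for almost every $t$ in this range. By Fatou's lemma, this contradicts the bound on the averages of $\operatorname{tr}Q$. Hence $F(t)\succ0$.

Define
$$G(t)=\begin{pmatrix}I&0\\-t\gamma^*&1\end{pmatrix}F(t)\begin{pmatrix}I&-t\gamma\\0&1\end{pmatrix}=\begin{pmatrix}A&v(t)\\v(t)^*&E(t)\end{pmatrix}.$$
The hypothesis on $\Gamma$ shows that $A$ is constant in $t$. Moreover, $A\preceq CI$ and $\Gamma=V(z_\infty)AV(z_\infty)^*$. From now on, let $Q=Q(t)$ be the upper left block of $G(t)^{-1}$. By (A.5), $\mathcal E_k(f)(z+ht)$ converges uniformly for $|t|\le L-7/4$ to
$$\mathcal E(t)=\log\big(E/|\gamma|^2\big)+\operatorname{tr}Q-\log\det Q-d+2\log2 .$$

*Step 2: the coefficients define an estimator.* By uniqueness of Laplace transforms, the upper left block of $W$ is $A\,ds$. Positive semidefiniteness then forces the upper right block to have the form $Ay(s)\,ds$. It also forces the lower right entry to dominate $y(s)^*Ay(s)\,ds$. Consequently,
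$$v(t)=A\int(y(s)-t\gamma)\,\phi(s-t)\,ds,\qquad E(t)\ge\int(y(s)-t\gamma)^*A(y(s)-t\gamma)\,\phi(s-t)\,ds .$$

Put $a_0=\gamma^*A\gamma$ and $u(s)=\Re(\gamma^*Ay(s))/a_0$. Decompose $y(s)-t\gamma$ into its component along $\gamma$ and its $A$-orthogonal complement. Jensen's inequality for the second component gives
$$E\ge a_0\mathcal R_u+v^*A^{-1}v-|\gamma^*v|^2/a_0 .$$
Together with (A.5), this yields
$$\frac{a_0\mathcal R_u}E\le1-\frac{v^*A^{-1}v}E+\frac{|\gamma^*v|^2}{a_0E},\qquad\frac{\gamma^*Q^{-1}\gamma}{a_0}=1-\frac{|\gamma^*v|^2}{a_0E}.$$
Take logarithms, add, and use $\log(1+r)\le r$. We obtain
$$\log E\ge\log\mathcal R_u+\log(\gamma^*Q^{-1}\gamma)+v^*A^{-1}v/E .$$
The last term is at least $c|v|^2/E=c\|A-Q^{-1}\|$.

*Step 3: minimization.* Let $q_1\ge\dots\ge q_{d-1}$ be the eigenvalues of $Q$, and let $\psi(r)=r-1-\log r$. Step 2 gives
$$\mathcal E(t)\ge\log\mathcal R_u(t)+\Big\{\log\big(q_1\hat\gamma^*Q^{-1}\hat\gamma\big)+2\psi(q_1/2)+\sum_{l\ge2}\psi(q_l)+c\|A-Q^{-1}\|\Big\}.$$
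Every term in braces is nonnegative. They all vanish only if $q_1=2$ with eigenvector $\hat\gamma$, the other eigenvalues equal one, and $A=Q^{-1}$. This means $A=D$.

The expression in braces is continuous, and it tends to infinity when an eigenvalue of $Q$ tends to $0$ or $\infty$. By compactness, it is at least some $2\nu(\varepsilon)>0$ whenever
$$\|\Gamma-f_*(z_\infty)\|=\|V(z_\infty)(A-D)V(z_\infty)^*\|\ge\varepsilon .$$

Integrate over $|t|\le L-2$ using Theorem 2.1(b), and apply Lemma A.5 to the four remaining cells. Since $L-2\ge L/2$, the claim follows with $\delta_L=C(\log L)^{3/2}/L$. ∎

#### The posterior degree

**Lemma A.7.** *In the settings of Theorems 4.4 and 4.5, there is a $K$ such that the posterior probability of $\{k\in\mathcal K_n\}$ tends to one.*

*Proof.* The argument is the same for $m_k$ and $\tilde m_k$. Let $k_0=\lceil n/\log n\rceil$. By Lemma A.4, with probability tending to one,
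$$p(k_0)m_{k_0}\ge\exp(N\log k_0-Cn).$$
Degrees above $n\log n$ are therefore negligible, by Lemma A.2(a).

For the other degrees, (A.4), Lemma A.5 and the nesting of the sets $\mathcal B_k(\tau)$ give
$$m_k\le\exp\{N\log\max(k,\sqrt n)+Cn\}.$$
Relative to $p(k_0)m_{k_0}$, the degrees below $\mathcal K_n$ thus have total weight at most $\exp(-N\log K+Cn)$. A degree $k=rk_0$ with $r\ge K/2$ has relative weight at most $\exp(N\log r-c_0rn/2+Cn)$. The constants do not depend on $K$, so both contributions vanish for large $K$. ∎

*Proof of Theorem 4.4.* By Lemma A.7, it suffices to work conditionally on $k\in\mathcal K_n$. Let $f\in\mathcal B_k(\tau)\cap\tilde{\mathcal C}_\tau$ satisfy $\|f-f_*\|_\infty>2\varepsilon$. Both functions are $\pi\tau$-Lipschitz. Hence $\|f-f_*\|\ge\varepsilon$ on an interval whose length is at least some $a_\varepsilon>0$.

Any sequence of such functions and of windows has a subsequence to which Lemma A.6 applies, with $f/\theta_n$ in place of $f$ and $\Gamma=\lim f(z)$. The bound of that lemma therefore holds uniformly, up to $o(1)$. Summing over windows gives
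$$\int_{I_n}\mathcal E_k(f/\theta_n)\ge a_\varepsilon\nu(\varepsilon)-\delta_L-o(1).$$

Put $\delta=a_\varepsilon\nu(\varepsilon)/4$ and choose $L$ with $\delta_L<\delta$. By (A.4), $\mathcal L_n(f)\ge\bar\ell_k+2\delta$. By Lemma A.4(a), the conditional posterior probability of these $f$ is at most $e^{-N\delta}$, uniformly in $k\in\mathcal K_n$. ∎

*Proof of Theorem 4.5.* Fix $K$ from Lemma A.7 and choose $L$ with $\delta_L<\Delta/8$. For a window $J$, let $\operatorname{osc}_Jf=\inf_\Gamma\operatorname{avg}_J\|f-\Gamma\|$.

There is an $\varepsilon_1>0$ such that, for large $n$, all $k\in\mathcal K_n$ and all $f\in\mathcal B_k(\tau)$,
$$\operatorname{osc}_Jf\le\varepsilon_1\quad\Longrightarrow\quad\operatorname{avg}_J\mathcal E_k(f/\theta_n)\ge-\Delta/4 .$$
Otherwise there would be a sequence of counterexamples with oscillation tending to zero. Along a subsequence the approximating constant matrices would converge, contradicting Lemma A.6. On all other windows the average is at least $-C_1$, by Lemma A.5.

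Now suppose that $\|f-\bar f\|_1<\varepsilon$ and $\operatorname{TV}(\bar f)\le\varepsilon\sqrt{n/\log n}$. Windows have length at most $2L/\sqrt k$, so
$$\sum_J|J|\operatorname{osc}_Jf\le\|f-\bar f\|_1+\max_J|J|\cdot\operatorname{TV}(\bar f)\le\varepsilon(1+2L\sqrt K).$$
The windows with oscillation above $\varepsilon_1$ thus have total length at most $\varepsilon(1+2L\sqrt K)/\varepsilon_1$.

Choose $\varepsilon$ so that this length is below $\Delta/(8C_1)$. Then (A.4) gives $\mathcal L_n(f)\ge\bar\ell_k-\Delta/2$. By Lemma A.4(b), the conditional posterior probability of these $f$ is at most $e^{-N\Delta/2}$, uniformly in $k\in\mathcal K_n$. This proves the first assertion.

The second follows because functions of bounded variation are dense in $\mathbb L^1$. ∎
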